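# Exact Cancellation of Outliers in Joint Models for Continuous and Binary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust joint models for a continuous and a binary response down-weight suspicious observations. This reduces the bias caused by outliers but does not remove it. In this paper, we show that the binary response can remove it exactly. We allow an unknown mixture of seven contamination schemes, in which the predictors, the continuous response or both are overwritten, and the label may be flipped. The outliers are independent of the row they overwrite and otherwise arbitrary. If the classes are balanced and flips are a minority among the rows that retain information, the coefficients are identifiable however small the fraction $\gamma$ of clean rows. For Gaussian predictors and $k$-sparse coefficients in dimension $p$, the minimax squared error is of order $\min\{1,k\log(ep/k)/(n\gamma^2)\}$. Under a nondegeneracy condition, a polynomial-time estimator attains this rate without knowing $\gamma$, the schemes, the outlier distribution or the noise distribution. Without the binary response, the same contamination makes consistent estimation impossible.

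## 1 Introduction

A lapped semiconductor wafer leaves three records: the process variables $x$, a continuous quality measurement $y$, and a pass/fail label $z$. Suppose that a logging fault overwrites $x$ and $y$ in some rows. The false values may look plausible, and may even follow the regression of another machine. An analyst who sees only $(x,y)$ then cannot tell which regression is the real one. The label, however, still belongs to the real wafer and is unrelated to the false values beside it.

Wang, Jin and Kang (2026) fit such data by minimizing a penalized density power divergence (DPD). They test their method on seven schemes, one for each nonempty subset of $\{X,Y,Z\}$, in which $x$ and $y$ are overwritten and $z$ is flipped. We ask whether the binary response allows these outliers to be removed exactly, and at what statistical cost.

### 1.1 Review of Existing Robust Methods

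The joint model goes back to Deng and Jin (2015) and Kang et al. (2018). Wang et al. (2026) made it robust with the DPD of Basu et al. (1998). Their theory does not bound the bias under contamination. Ghosh et al. (2026) developed a composite DPD with bounded influence for cellwise contamination. Our contamination model is a blockwise form of the cellwise model of Alqallaf et al. (2009), with label flips added.

For a single continuous response, the best possible error is well understood. If a fraction $\varepsilon$ of the pairs $(x,y)$ is arbitrary, as in Huber's model, an error of order $\varepsilon$ remains at every sample size (Chen et al., 2018; Gao, 2020). Efficient sparse estimators use about $k^2$ observations or more (Liu and Novikov, 2024), and there is evidence that this is necessary (Brennan and Bresler, 2020). For $\varepsilon\ge1/2$ one can only return a list of candidates (Karmalkar et al., 2019).

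Consistency returns when the predictors are clean. For response outliers that depend on $x$, Diakonikolas et al. (2026) showed that the optimal error decays logarithmically. For additive response outliers independent of $x$, Suggala et al. (2019) allowed almost all responses to be corrupted. In that setting, d'Orsi, Novikov and Steurer (2021) and d'Orsi, Liu et al. (2021) obtained squared errors $p/(n\gamma^2)$ and $k\log p/(n\gamma^2)$.

We borrow several ideas. Subtracting two distributions to remove a shared component is used by Imbens and Rubin (1997), Scott et al. (2013) and Zou et al. (2013). Recovering index directions from Gaussian moments is due to Brillinger (1983) and Li (1991). Our nonidentifiability examples adapt the two-point construction of Chen et al. (2018).

### 1.2 Our Contribution

We show that one binary response per row extends the clean-predictor rate to arbitrary outliers in the pair $(x,y)$. The error floor, the limit $\varepsilon<1/2$ and the $k^2$ sample requirement all disappear. This includes ordinary sparse linear regression accompanied by a logistic label.

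Subtracting the two classes cancels the rows in which both $x$ and $y$ are false. Rows in which only one of them is false survive the subtraction, and they may far outweigh the clean rows. We remove these as well, so that one estimator handles all seven schemes together, and we prove a matching lower bound.

Section 2 presents the cancellation identity and the identifiability results. Section 3 gives the estimator and its minimax rate. Section 4 applies them to the seven schemes, and Section 5 concludes. Proofs are in the Supplement.

## 2 Signed Moments

A clean row $(x,y,z)\in\mathbb R^p\times\mathbb R\times\{0,1\}$ follows
$$
P(z=1\mid x)=\pi_\eta(x)=\frac{e^{x^\top\eta}}{1+e^{x^\top\eta}},\qquad y=z\,x^\top\beta+(1-z)\,x^\top\omega+\xi .
$$
The noise $\xi$ is independent of $(x,z)$ and has an unknown law with characteristic function $\varphi$. We write $\theta=(\beta,\omega,\eta)$, $q=P(z=1)$ and $h_\eta=2\pi_\eta-1$.

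Let $(I,\tilde x,\tilde y)$ be independent of the clean row, where $I\subseteq\{X,Y,Z\}$. Its law is unknown and may depend on $\theta$. The observed row $(x^*,y^*,z^*)$ is obtained by replacing $x$ with $\tilde x$ if $X\in I$, replacing $y$ with $\tilde y$ if $Y\in I$, and flipping $z$ if $Z\in I$. We observe $n$ independent rows, and we assume $\gamma=P(I=\emptyset)>0$. "Scheme $XY$ at rate $\varepsilon$" means that $I=\{X,Y\}$ with probability $\varepsilon$ and $I=\emptyset$ otherwise, and likewise for the other schemes.

Let $\varsigma=-1$ if $Z\in I$ and $\varsigma=1$ otherwise. Denote the probabilities of the events $\{X\notin I\}$, $\{Y\notin I\}$ and $\{X,Y\notin I\}$ by $\gamma_x,\gamma_y,\gamma_{xy}$, and put
$$
g_x=E[\varsigma;X\notin I],\qquad g_y=E[\varsigma;Y\notin I],\qquad g_{xy}=E[\varsigma;X,Y\notin I].
$$
Each $g$ is positive when flips are a minority in the corresponding group of rows.

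Set $s=2(z-q)$ and $s^*=2(z^*-q)$. Suppose that

$$
q=1/2,\quad\text{or no label is flipped.}\tag{1}
$$

Then, for bounded functions $A$ and $b$,
$$
E[s^*A(x^*)b(y^*)]=g_{xy}E[sA(x)b(y)]+G_X(A)\,E[s\,b(y)]+G_Y(b)\,E[sA(x)],\tag{2}
$$
where
$$
G_X(A)=E[\varsigma A(\tilde x);X\in I,Y\notin I],\qquad G_Y(b)=E[\varsigma b(\tilde y);X\notin I,Y\in I].
$$
Rows in which both $x$ and $y$ were overwritten do not appear in (2). In particular,
$$
E[s^*A(x^*)]=g_xE[sA(x)],\qquad E[s^*b(y^*)]=g_yE[s\,b(y)].\tag{3}
$$
These identities are derived in Supplement S.1.

**Theorem 1.** *Consider all models in which $x$ has a Lebesgue density, $\beta,\omega,\eta\ne0$, $\beta\neq\omega$, $g_x,g_y,g_{xy}>0$, and (1) holds. If two such models give the same law of $(x^*,y^*,z^*)$, they have the same $\theta$. Their design densities, noise laws and contamination laws may differ.*

The next result shows that the label is needed, that (1) cannot be dropped, and that the DPD does not achieve this cancellation.

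**Proposition 1.** *Let $\xi\sim N(0,1)$, $E\|x\|<\infty$, $0<\varepsilon<1$ and $\theta'=(\beta+v,\omega,\eta)$.*

1. *Suppose that $E|x^\top v|\le q\varepsilon/(1-\varepsilon)$ or $\varepsilon\ge1/2$. Under scheme $XY$ at rate $\varepsilon$, with suitable outlier laws, $\theta$ and $\theta'$ give the same law of $(x^*,y^*)$. The same statement holds for the law of $(x^*,y^*)$ given $z^*=1$.*
2. *Suppose that $q\neq1/2$ and $E|x^\top v|\le|2q-1|\,\varepsilon/(1-\varepsilon)$. Under suitable mixtures of schemes $XY$ and $XYZ$ at total rate $\varepsilon$, $\theta$ and $\theta'$ give the same law of $(x^*,y^*,z^*)$.*
3. *Under scheme $XY$ at rate $\varepsilon$, let the outlier be a fixed point with $(\tilde y-\tilde x^\top\beta)\tilde x\ne0$. For every $\alpha>0$ and $\sigma^2>0$, no stationary point of the population DPD loss $Q_\alpha$ of Wang et al. (2026) has the true $\beta$.*

By part 1, neither a pooled regression nor a separate regression in each class can be consistent under every outlier law. The two classes must be compared with each other.

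## 3 Estimation Algorithm

Fix $B\ge2$ and $3\le k\le p$, and put $\tau=1/B$.

**Assumption 1.**

- **A1. Design.** $x\sim N(0,I_p)$. Hence $q=1/2$ and $s=\pm1$.
- **A2. Coefficients.** The vectors $\beta,\omega,\eta$ vanish outside a common set of $k$ coordinates, and their norms lie in $[1/B,B]$.
- **A3. Noise.** $|\varphi(\tau)|\ge1/2$ and $|\varphi(2\tau)|\ge1/2$.
- **A4. Flips.** $g_x\ge\gamma_x/B$, $g_y\ge\gamma_y/B$ and $g_{xy}\ge\gamma_{xy}/B$.
- **A5. Coupling.** $|\beta^\top\eta|+|\omega^\top\eta|+\big|\|\beta\|-\|\omega\|\big|\ge1/B$.

Every noise law satisfies A3 for large $B$, so no moments or symmetry are needed. A5 excludes a neighborhood of a set of codimension three on which $y$ is independent of $(z,x^\top\eta)$. It is used only to make the search fast. The case $\beta=\omega$ is allowed.

We split the sample into seven folds of size $\lfloor n/7\rfloor$. Steps 1 and 4 below use two folds each, and the other steps use one. The symbol $\hat E$ denotes the average over the observed rows of the current fold, with stars omitted. For $S\subseteq\{1,\dots,p\}$ let
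$$
\psi_S(x)=x_S\,\mathbf 1\{\|x_S\|^2\le L|S|\},\qquad \psi_j=\psi_{\{j\}},
$$
where $L$ is a large constant depending only on $B$.

### 3.1 Estimation of the Logistic Coefficient

By (3), the signed moments of $x$ are correct up to a common positive factor.

**Step 1.** Let $S_1$ index the $k$ largest values of $|\hat E[s\psi_j(x)]|$. On a new fold, let $\hat u\in\mathbb R^{S_1}$ be the unit vector in the direction of $\hat E[s\psi_{S_1}(x)]$, chosen arbitrarily if this average is zero.

**Step 2.** For $l=1,2$, with $\phi$ the standard normal density, put
$$
\hat N_l=\hat E[s\mathbf 1\{l-1<\hat u^\top x<l\}],\qquad N_l(\rho)=\int_{l-1}^l\tanh(\rho t/2)\phi(t)\,dt .
$$
Let $\hat\rho$ minimize $|\hat N_1-\hat N_2N_1(\rho)/N_2(\rho)|$ over $[1/B,B]$, and set $\hat\eta=\hat\rho\hat u$.

### 3.2 Estimation of the Regression Coefficients

We first choose $b$ to suppress the term $G_X$ in (2).

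**Step 3.** Choose a unit vector $(b_1,b_2)\in\mathbb C^2$ such that $b(y)=b_1e^{i\tau y}+b_2e^{2i\tau y}$ satisfies $\hat E[s\,b(y)]=0$.

The term $G_Y$ acts only along $\eta$. We therefore search the directions orthogonal to $\hat u$. Let $J(x)\in L^2([-1,1];\mathbb C)$ be the function $\zeta\mapsto\mathbf 1\{\hat u^\top x\le\zeta\}$.

**Step 4.** Form $S$ by adding to $S_1$ the $k$ indices $j\notin S_1$ with the largest $\|\hat E[s\,b(y)\psi_j(x)J(x)]\|$, or all of them if fewer remain. On a new fold, form the real-linear map
$$
\hat Mv=\hat E[s\,b(y)\,v^\top\psi_S(x)\,J(x)],\qquad v\in\mathbb R^S,\ v\perp\hat u .
$$
Let $V$ be the span of $\hat u$ and two leading right singular vectors of $\hat M$.

The remaining problem is three-dimensional. Let $x_V$ be the coordinates of $x$ in an orthonormal basis of $V$. Let $K(x)\in L^2([-1,1]^3;\mathbb C)$ be the function $\zeta\mapsto\mathbf 1\{x_V\le\zeta\}$, and write $\mathcal Kf=E[f(x)K(x)]$ for $x\sim N(0,I_p)$. For $w\in\mathbb C^2$ and $d\in\mathbb C$ define
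$$
f_{\beta,\omega,w,d}(x)=\sum_{l=1}^2w_l\Big[\pi_{\hat\eta}(x)e^{il\tau x^\top\beta}-\{1-\pi_{\hat\eta}(x)\}e^{il\tau x^\top\omega}\Big]+d\,h_{\hat\eta}(x).\tag{4}
$$
Let $\Lambda=\{\lambda\in\mathbb C^2:|\lambda_1|\le2|\lambda_2|,\ |\lambda_2|\le2|\lambda_1|\}$ and $b\circ\lambda=(b_1\lambda_1,b_2\lambda_2)$.

**Step 5.** Obtain $(\hat\beta,\hat\omega)$ by minimizing
$$
\big\|\hat E[s\,b(y)K(x)]-\mathcal Kf_{\beta',\omega',b\circ\lambda,d}\big\|\tag{5}
$$
over $\beta',\omega'\in V$ with norms in $[1/(2B),B]$, over $\lambda\in\Lambda$ with $\|\lambda\|\le2$, and over $|d|\le2$.

The parameter $\lambda$ absorbs the noise law and the clean fraction, and $d$ absorbs the overwritten responses. The minimizations in Steps 2 and 5 are needed only to within $n^{-1/2}$. Objective (5) is a Lipschitz function of twelve real variables, so a grid and numerical integration of size polynomial in $n$ suffice. The other steps use averages, sorting, bisection and one eigendecomposition of order less than $2k$.

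### 3.3 The Minimax Rate

**Theorem 2.** *There are constants $L$ and $C$, depending only on $B$, such that under A1–A5 and for $n\ge7$ the estimator above satisfies*
$$
E\|\hat\theta-\theta\|^2\le C\min\Big\{1,\frac{k\log(ep/k)}{n\gamma^2}\Big\}.
$$
*It uses only $k$ and $B$, and runs in time polynomial in $n$ and $p$. Under A1–A4 alone, a variant that uses exhaustive search satisfies the same bound.*

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $\gamma\in(0,1]$ and every estimator, some model satisfying A1–A5 with $P(I=\emptyset)=\gamma$ has*
$$
E\|\hat\beta-\beta\|^2\ge c\min\Big\{1,\frac{k\log(ep/k)}{n\gamma^2}\Big\}.
$$
*The same holds for $\omega$ and for $\eta$. The bound holds already under scheme $XY$ with known noise and outlier laws.*

The contamination therefore reduces the effective sample size from $n$ to $n\gamma^2$ and leaves no asymptotic bias.

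## 4 The Seven Contamination Schemes

The simulations of Wang et al. (2026) use standard Gaussian predictors, Laplace noise and no intercept. Their coefficient vectors satisfy A2 and A5 for some $B$, almost surely when they are drawn at random. Table 1 shows when A4 holds for the population version of each scheme at rate $\varepsilon$.

**Table 1.** Contamination rates covered by Theorem 2.

| Scheme | $g_x$ | $g_y$ | $g_{xy}$ | Root-$n$ estimation for |
|---|---|---|---|---|
| $X$ | $1-\varepsilon$ | $1$ | $1-\varepsilon$ | $\varepsilon<1$ |
| $Y$ | $1$ | $1-\varepsilon$ | $1-\varepsilon$ | $\varepsilon<1$ |
| $XY$, $XYZ$ | $1-\varepsilon$ | $1-\varepsilon$ | $1-\varepsilon$ | $\varepsilon<1$ |
| $Z$ | $1-2\varepsilon$ | $1-2\varepsilon$ | $1-2\varepsilon$ | $\varepsilon<1/2$ |
| $XZ$ | $1-\varepsilon$ | $1-2\varepsilon$ | $1-\varepsilon$ | $\varepsilon<1/2$ |
| $YZ$ | $1-2\varepsilon$ | $1-\varepsilon$ | $1-\varepsilon$ | $\varepsilon<1/2$ |

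For scheme $Z$ the limit $1/2$ is necessary, because $(\beta,\omega,\eta)$ at rate $\varepsilon$ and $(\omega,\beta,-\eta)$ at rate $1-\varepsilon$ give the same law. We do not claim that it is necessary for $XZ$ or $YZ$. The three-way scheme looks the most severe, but it gives the same law as scheme $XY$, since a flipped fair label is still fair.

## 5 Conclusion

In a joint model, the binary response acts as a check on the rest of the row. Outliers that are unrelated to the label can be cancelled exactly, even when they form almost all of the sample. Sparse coefficients can then be estimated at the minimax rate in polynomial time.

Three limitations remain. The contamination must be independent of the row it affects, and if the label can also be overwritten at will, Huber's error floor returns. The rate is proved for a known Gaussian design, although identifiability holds for unknown designs. Finally, the constants depend on $B$ through compactness arguments, and we have not studied the estimator numerically.

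# SUPPLEMENTARY MATERIAL

We repeatedly use the following classical fact, which follows from analyticity and the linear independence of exponentials.

**Fact E.** *Let $a_j\in\mathbb C^m$ be distinct and let $P_j$ be polynomials. If a finite sum $\sum_jP_j(x)e^{a_j^\top x}$ vanishes on a subset of $\mathbb R^m$ of positive measure, then every $P_j$ is zero.*

## S.1 Derivation of the Signed Moments

Under (1) we have $s^*=\varsigma s$ and $Es=0$. Split the left side of (2) according to whether $X\in I$ and whether $Y\in I$. By independence, three of the four cases give the three terms on the right. The fourth gives
$$
E[\varsigma A(\tilde x)b(\tilde y);X,Y\in I]\,Es=0 .
$$
Taking $b=1$ or $A=1$ gives (3), because $g_{xy}+G_Y(1)=g_x$ and $g_{xy}+G_X(1)=g_y$. The same argument applies to Hilbert-valued $A$, and
$$
\|G_X(A)\|\le\gamma_y\sup\|A\|,\qquad |G_Y(b)|\le\gamma_x\sup|b|.\tag{S1}
$$

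## S.2 Proof of Theorem 1

Primes denote the second model. Under (1), $Ez^*=q$, so both models have the same $q$. Put $\kappa=(1-q)/q$.

In this section, choose $\tau>0$ so small that $\varphi$ and $\varphi'$ are nonzero at $\tau$ and $2\tau$. Choose $(b_1,b_2)\ne0$ so that $b(y)=b_1e^{i\tau y}+b_2e^{2i\tau y}$ has $E[s^*b(y^*)]=0$. By (3), $E[s\,b(y)]=0$ in both models. Define
$$
U(x)=e^{x^\top\eta},\qquad R_v(x)=\frac1{g_x}\Big\{G_Y(b)+g_{xy}\sum_{l=1}^2b_l\varphi(l\tau)e^{il\tau x^\top v}\Big\}.
$$
For $v\ne0$, the longest frequency in $R_v$ or $R'_v$ is $l\tau v$, where $l$ is the largest index with $b_l\ne0$. Hence, for nonzero vectors, either of $R_v=R_{v'}$ and $R_v=R'_{v'}$ implies $v=v'$.

Let $f_X$ be the design density. By (2) and (3), the observable measures $E[s^*;x^*\in\cdot\,]$ and $E[s^*b(y^*);x^*\in\cdot\,]$ have densities
$$
m_0=\frac{2qg_xf_X}{1+U}(\kappa U-1),\qquad m_1=\frac{2qg_xf_X}{1+U}(\kappa UR_\beta-R_\omega).
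$$
The set $\{m_0\ne0\}$ has positive measure, and on it $m_1/m_0$ agrees almost everywhere in the two models. Clearing denominators gives
$$
\kappa^2UU'(R_\beta-R'_{\beta'})-\kappa U(R_\beta-R'_{\omega'})-\kappa U'(R_\omega-R'_{\beta'})+(R_\omega-R'_{\omega'})=0.\tag{S2}
$$
The exponents in the four terms have real parts $\eta+\eta'$, $\eta$, $\eta'$ and $0$. By Fact E, the terms belonging to each real part sum to zero.

If $\eta'\ne\pm\eta$, the four real parts are distinct. Then $R_\beta=R'_{\omega'}=R_\omega$, which contradicts $\beta\ne\omega$.

If $\eta'=-\eta$, then $R_\beta=R'_{\omega'}$ and $R_\omega=R'_{\beta'}$, and the other two terms give $(\kappa^2-1)(R_\beta-R_\omega)=0$. So $\kappa=1$. Where it is nonzero, $m_0$ then has the sign of both $x^\top\eta$ and $-x^\top\eta$, which is impossible.

Thus $\eta'=\eta$. The first and last terms of (S2) now give $\beta'=\beta$ and $\omega'=\omega$. ∎

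## S.3 Proof of Proposition 1

The clean laws satisfy $(1-\varepsilon)(P_\theta-P_{\theta'})=\nu\otimes\delta_1$, where $\nu$ is a signed measure in $(x,y)$ of total mass zero. Its variation norm is at most $(1-\varepsilon)E|x^\top v|$, since the $L^1$ distance between $N(a,1)$ and $N(a',1)$ is at most $|a-a'|$.

*Part 1.* Let $P,P'$ be the two clean laws of $(x,y)$, either marginally or given $z=1$. In both cases scheme $XY$ turns $P$ into $(1-\varepsilon)P+\varepsilon H$, where $H$ is the outlier law. With $\mu=(1-\varepsilon)(P-P')$,
$$
(1-\varepsilon)P+\mu^-=(1-\varepsilon)P'+\mu^+ .
$$
The measures $\mu^\pm$ have equal mass, at most $\min\{\|\nu\|/(2q),1-\varepsilon\}\le\varepsilon$. Add a common measure to bring this mass to $\varepsilon$.

*Part 2.* The label of an $XY$ row has law $\mathrm{Ber}(q)$, and that of an $XYZ$ row has law $\mathrm{Ber}(1-q)$. With $a=q/(2q-1)$ and $a'=1-a$, we have $\delta_1=a\,\mathrm{Ber}(q)+a'\,\mathrm{Ber}(1-q)$. Hence
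$$
\begin{aligned}
&(1-\varepsilon)P_\theta+(a\nu)^-\otimes\mathrm{Ber}(q)+(a'\nu)^-\otimes\mathrm{Ber}(1-q)\\
&\quad=(1-\varepsilon)P_{\theta'}+(a\nu)^+\otimes\mathrm{Ber}(q)+(a'\nu)^+\otimes\mathrm{Ber}(1-q).
\end{aligned}
$$
The added mass on each side is $\|\nu\|/(2|2q-1|)\le\varepsilon$. Complete it with common $XY$ rows.

*Part 3.* At the true $\beta$ and any $(\omega',\eta')$, with $r=y^*-x^{*\top}\beta$,
$$
\nabla_\beta Q_\alpha=-\frac{1+\alpha}{\sigma^2}E\big[z^*\pi_{\eta'}(x^*)^\alpha e^{-\alpha r^2/(2\sigma^2)}\,r\,x^*\big].
$$
The clean rows contribute zero by the symmetry of $\xi$. The outlier contributes a nonzero multiple of $(\tilde y-\tilde x^\top\beta)\tilde x$. ∎

## S.4 Proof of Theorem 2

Throughout, $c$ and $C$ denote positive constants depending only on $B$. For a vector $\Delta$, let $\|\Delta\|_{(k)}=\max_{|T|\le k}\|\Delta_T\|$.

### S.4.1 Truncation and screening

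**Lemma S1.** *Let $x\sim N(0,I_p)$, $v\in\mathbb R^S$ and $W_S=\big(1-e^{(\|x_S\|^2-L|S|)/2}\big)_+$. If $F$ is bounded and has a bounded derivative along $v$, then*
$$
E[v^\top\psi_S(x)F(x)]=E[W_S\,\partial_vF(x)].
$$
*Moreover, $E(1-W_S)\le2/L+e^{-L/4}$.*

*Proof.* With $\phi_p$ the density of $x$, the function $W_S\phi_p$ is Lipschitz and has derivative $-v^\top\psi_S\,\phi_p$ along $v$. Integrate by parts on lines parallel to $v$. For the last claim, $1-W_S\le e^{-L/4}$ when $\|x_S\|^2\le L|S|/2$. By Markov's inequality, this event fails with probability at most $2/L$. ∎

**Lemma S2.** *Let $\mu_j,\Delta_j\ge0$, with at most $k$ of the $\mu_j$ nonzero. Suppose that the scores $T_j$ satisfy $T_j\ge\mu_j-\Delta_j$ for all $j$, and $T_j\le\Delta_j$ when $\mu_j=0$. If $S$ indexes the $k$ largest scores, then $\|\mu_{S^c}\|\le2\|\Delta\|_{(k)}$.*

*Proof.* Match each $j\in\operatorname{supp}\mu\setminus S$ to a distinct $j'\in S\setminus\operatorname{supp}\mu$. Then $\mu_j\le\Delta_j+T_j\le\Delta_j+T_{j'}\le\Delta_j+\Delta_{j'}$. ∎

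### S.4.2 The filter preserves the signal

The filter $b$ depends on the data, so we must show that no admissible filter erases $\beta$ or $\omega$. Define
$$
\Gamma_1=\pi_{\hat\eta}\sum_lil\tau w_le^{il\tau x^\top\beta},\qquad \Gamma_0=(1-\pi_{\hat\eta})\sum_lil\tau w_le^{il\tau x^\top\omega}.
$$

**Lemma S3.** *There is $\kappa=\kappa(B)>0$ with the following property. Let $\beta,\omega,\hat\eta$ have norms in $[1/B,B]$ and satisfy A5 with $1/(2B)$ on the right. If $|Ef_{\beta,\omega,w,d}|\le\kappa\|w\|$, then*
$$
\big\|E[(a_1\Gamma_1-a_0\Gamma_0)J]\big\|\ge\kappa\|w\|\,\|a\|\qquad\text{for all }a=(a_1,a_0)\in\mathbb R^2 .
$$

*Proof.* Normalize $\|w\|=\|a\|=1$, and write $f=f_{\beta,\omega,w,d}$. Its mean does not depend on $d$. Put $t=\hat u^\top x$, $\beta_u=\hat u^\top\beta$ and $\omega_u=\hat u^\top\omega$. Then
$$
E[\Gamma_1\mid t]=\frac{e^{\hat\rho t}}{1+e^{\hat\rho t}}\sum_lil\tau w_l\,e^{-l^2\tau^2(\|\beta\|^2-\beta_u^2)/2}e^{il\tau\beta_ut},
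$$
and similarly for $\Gamma_0$. Both $|Ef|$ and the norm in the lemma are continuous functions of $(\hat\rho,\beta_u,\omega_u,\|\beta\|,\|\omega\|,w,a)$. This vector ranges over a compact set that does not depend on $p$. It suffices to show that the two functions have no common zero, since $2\kappa$ can then be taken as the minimum of their sum.

Suppose both vanish. Differentiating in $\zeta$ gives $a_1E[\Gamma_1\mid t]=a_0E[\Gamma_0\mid t]$ on $(-1,1)$. After multiplication by $1+e^{\hat\rho t}$, the exponents on the two sides have real parts $\hat\rho$ and $0$. So both sides vanish by Fact E. By the symmetry $(\beta,\omega,\hat\eta)\mapsto(\omega,\beta,-\hat\eta)$, we may assume $a_1\ne0$. Fact E then forces
$$
\beta_u=0,\qquad \tilde w_1=-2\tilde w_2\ne0,\qquad\text{where }\tilde w_l=w_le^{-l^2\tau^2\|\beta\|^2/2}.
$$

Let $h(t)=\tanh(\hat\rho t/2)$, $G(v)=e^{v^2/2}E[h(t)\sin(vt)]$ and $r=e^{\tau^2(\|\beta\|^2-\|\omega\|^2)/2}$. Since $\beta_u=0$ and $h$ is odd,
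$$
0=2Ef=\sum_l\tilde w_l\big[1-r^{l^2}\{1-iG(l\tau\omega_u)\}\big].
$$
Divide by $\tilde w_2$. The real part gives $1-r^4=2(1-r)$, that is,
$$
(1-r)(r+r^2+r^3-1)=0 .
$$
The second factor is positive because $r\ge e^{-1/2}$. Thus $r=1$, and the imaginary part gives $G(2\tau\omega_u)=2G(\tau\omega_u)$.

Gaussian integration by parts gives $G'(v)=e^{v^2/2}E[h'(t)\cos(vt)]$. The logistic density is a scale mixture of centered normal densities (Andrews and Mallows, 1974). Hence $h'$ is a positive mixture of the functions $e^{-\vartheta t^2/2}$ with $\vartheta>0$, and $G'$ is a positive mixture of
$$
(1+\vartheta)^{-1/2}\exp\Big\{\frac{\vartheta v^2}{2(1+\vartheta)}\Big\}.
$$
So the odd function $G$ is strictly convex on $[0,\infty)$, and $G(2v)=2G(v)$ only at $v=0$. We have obtained $\beta_u=\omega_u=0$ and $\|\beta\|=\|\omega\|$, which contradicts A5. ∎

### S.4.3 Stability of the final fit

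**Lemma S4.** *Define (4) and $\mathcal K$ on $\mathbb R^m$ with $m\le5$ and $\|\hat\eta\|\in[1/B,B]$. Let $\beta,\omega,\beta',\omega'$ have norms in $[1/(2B),B]$. For every unit $b\in\mathbb C^2$, all $\lambda,\lambda'\in\Lambda$ and all $d,d'\in\mathbb C$,*
$$
\big\|\mathcal K(f_{\beta,\omega,b\circ\lambda,d}-f_{\beta',\omega',b\circ\lambda',d'})\big\|\ge c\|\lambda\|\big(\|\beta-\beta'\|+\|\omega-\omega'\|\big).
$$

*Proof.* If $\mathcal Kf=0$, then $f=0$ almost everywhere on $[-1,1]^m$. Also
$$
(1+e^{x^\top\hat\eta})f_{\beta,\omega,w,d}=e^{x^\top\hat\eta}\Big(d+\sum_lw_le^{il\tau x^\top\beta}\Big)-\Big(d+\sum_lw_le^{il\tau x^\top\omega}\Big),\tag{S3}
$$
and the six exponents here are distinct. Fact E and compactness give
$$
\|\mathcal Kf_{\beta,\omega,w,d}\|\ge c\|(w,d)\|.\tag{S4}
$$

By linearity, we may take $d=0$ and $\|\lambda\|=1$. Write $w=b\circ\lambda$ and $w'=b\circ\lambda'$. The definition of $\Lambda$ gives $\|w\|\ge1/\sqrt5$ and $\|\lambda'\|\le\sqrt5\|w'\|$.

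Suppose that the lemma fails. Then, along a sequence with fixed $m$, the ratio of the left side to $\|\beta-\beta'\|+\|\omega-\omega'\|$ tends to zero. By (S4), $(w',d')$ stays bounded, and so does $\lambda'$. We may therefore assume that all parameters, including $b$ and $\hat\eta$, converge.

In the limit the two functions coincide. By (S3), $d'=0$ and $w'\ne0$. Both entries of $\lambda'$ are then nonzero, so $w$ and $w'$ have the same zero entries as $b$. Comparing the longest frequencies gives $\beta'=\beta$ and $\omega'=\omega$, and then $w'=w$.

Thus the difference between $(\beta,\omega,w,0)$ and $(\beta',\omega',w',d')$ tends to zero along the sequence. Divide it by its norm and pass to a limiting unit vector $(\dot\beta,\dot\omega,\dot w,\dot d)$. The map from the parameters to $\mathcal Kf$ is continuously differentiable, so its derivative in this direction vanishes at the limit. By (S3),
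$$
e^{x^\top\hat\eta}\Big\{\dot d+\sum_l(\dot w_l+il\tau w_l\,x^\top\dot\beta)e^{il\tau x^\top\beta}\Big\}=\dot d+\sum_l(\dot w_l+il\tau w_l\,x^\top\dot\omega)e^{il\tau x^\top\omega}
$$
on the cube. Since $w\ne0$, Fact E forces $(\dot\beta,\dot\omega,\dot w,\dot d)=0$, a contradiction. ∎

### S.4.4 Analysis of the five steps

**Sampling errors.** The error of an empirical average is its difference from its expectation given the earlier folds. Put $\delta^2=k\log(ep/k)/n$. Let $D$ be the sum of $\delta$ and the following quantities:

- for each of the two screenings, $\|\cdot\|_{(k)}$ of the vector of coordinatewise error norms;
- the norms of the errors of $\hat E[s\psi_{S_1}]$, $(\hat N_1,\hat N_2)$ and $\hat E[s\,b(y)K]$;
- the Hilbert–Schmidt norm of the error of $\hat M$;
- $\sqrt k$ times the norm of the error of $(\hat E[se^{i\tau y}],\hat E[se^{2i\tau y}])$.

Then $ED^2\le C\delta^2$. Indeed, the last three items are errors of averages of independent Hilbert-valued terms of norm at most $C\sqrt k$, so their second moments are at most $Ck/n$. In the screenings each term has norm at most $C$. The bounded differences inequality gives $E\exp(n\Delta_j^2/C)\le2$ for each error norm $\Delta_j$. By Jensen's inequality,
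$$
\exp\Big\{\frac{n\,E\|\Delta\|_{(k)}^2}{Ck}\Big\}\le\frac{2p}{k}.
$$

We prove that $\|\hat\theta-\theta\|\le CD/\gamma$ when $D\le c\gamma$ for a small $c$. Since $\|\hat\theta-\theta\|\le6B$ always, the bound then holds without this restriction, and the risk bound follows.

**Step 1.** By (3) and Lemma S1, for any index set $T$,
$$
E[s^*\psi_T(x^*)]=g_xc_T\,\eta_T,\qquad c_T=\tfrac12E\big[W_T\operatorname{sech}^2(x^\top\eta/2)\big].
$$
For large $L$ we have $c_T\ge c$ uniformly in $T$. Lemma S2 and A4 give $\|\eta_{S_1^c}\|\le CD/\gamma_x$. Hence $\hat E[s\psi_{S_1}]/(g_xc_{S_1})$ is within $CD/\gamma_x$ of $\eta$. With $\rho=\|\eta\|$, this yields $\|\hat u-\eta/\rho\|\le CD/\gamma_x$.

**Step 2.** Since $|h_\eta-h_{\rho\hat u}|\le|x^\top(\eta-\rho\hat u)|/2$, identity (3) gives $|\hat N_l-g_xN_l(\rho)|\le CD$. Let $R=N_1/N_2$. We have
$$
\partial_\rho\log\tanh(\rho t/2)=\frac t{\sinh(\rho t)},
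$$
which is strictly decreasing in $t>0$. The derivative of $\log R$ is an average of this function over $(0,1)$ minus an average over $(1,2)$. So $R'\ge c$ on $[1/B,B]$. The objective at $\rho'$ is within $CD$ of $g_xN_2(\rho)|R(\rho)-R(\rho')|$. Therefore $|\hat\rho-\rho|\le CD/\gamma_x$, and
$$
\|\hat\eta-\eta\|\le CD/\gamma_x\le CD/\gamma.\tag{S5}
$$

**Step 3.** By (3) and A4,
$$
\gamma_y\,|E[s\,b(y)]|\le BD/\sqrt k.\tag{S6}
$$
Put $\lambda_l=g_{xy}\varphi(l\tau)$, $w=b\circ\lambda$, $d=G_Y(b)$ and $f=f_{\beta,\omega,w,d}$. Since $\gamma/B\le g_{xy}\le\gamma$, A3 and (S1) give
$$
\lambda\in\Lambda,\qquad \frac\gamma{2B}\le\|w\|\le\|\lambda\|\le\sqrt2\gamma,\qquad |d|\le\sqrt2\gamma_x .
$$
Let $f^\circ$ be $f$ with $\eta$ in place of $\hat\eta$. By (2), (S1) and (S6), every bounded $A$ satisfies
$$
\big\|E[s^*b(y^*)A(x^*)]-E[f^\circ A]\big\|\le\frac{BD}{\sqrt k}\sup\|A\|.\tag{S7}
$$
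By (S5),
$$
\|f^\circ-f\|_{L^2}\le C\gamma_x\|\hat\eta-\eta\|\le CD.\tag{S8}
$$
The nuisance terms have sizes up to $\gamma_y$ and $\gamma_x$, which may be much larger than $\gamma$. These sizes cancel in (S7) and (S8), because the same rows make $b$ and $\hat\eta$ more accurate in proportion.

Finally, $Ef^\circ=g_{xy}E[s\,b(y)]$, so $|Ef|\le CD$. Together with (S5) and $D\le c\gamma$, this verifies the hypotheses of Lemma S3.

**Step 4.** Let $v\in\mathbb R^T$ with $v\perp\hat u$. The functions $J$, $\pi_{\hat\eta}$ and $h_{\hat\eta}$ are constant along $v$. Lemma S1 gives
$$
M_Tv:=E[v^\top\psi_T\,fJ]=(v^\top\beta)E[W_T\Gamma_1J]-(v^\top\omega)E[W_T\Gamma_0J].
$$
Put $a=(v^\top\beta,v^\top\omega)$. Replacing $W_T$ by $1$ changes the right side by at most $4\|w\|\|a\|E(1-W_T)$. The constant $\kappa$ of Lemma S3 does not depend on $L$, so for large $L$,
$$
\|M_Tv\|\ge\tfrac\kappa2\|w\|\,\big\|(v^\top\beta,v^\top\omega)\big\|.\tag{S9}
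$$

First take $T=\{j\}$ with $j\notin S_1$, and let $v$ be the $j$th coordinate vector, which is orthogonal to $\hat u$. The $j$th screening statistic differs from $M_Tv$ by three terms: its sampling error, $E[\psi_j(f^\circ-f)J]$, and a term of norm at most $CD/\sqrt k$ from (S7). The $\psi_j$ are orthogonal with $L^2$ norms at most one. Bessel's inequality and (S8) give
$$
\sum_j\big\|E[\psi_j(f^\circ-f)J]\big\|^2\le CD^2 .
$$
The total errors thus satisfy $\|\Delta\|_{(k)}\le CD$. Also $M_Tv=0$ when $\beta_j=\omega_j=0$. Lemma S2 and (S9) give $\|\beta_{S^c}\|+\|\omega_{S^c}\|\le CD/\gamma$.

Next take $T=S$. By (S7) and (S8), $\|\hat M-M_S\|_{\rm op}\le CD$. The map $M_S$ has real rank at most two, so the third singular value of $\hat M$, if there is one, is at most $CD$. Every unit $v\in\mathbb R^S$ orthogonal to $V$ therefore has $\|M_Sv\|\le CD$. By (S9), the projections $\beta_V,\omega_V$ onto $V$ satisfy
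$$
\|\beta-\beta_V\|+\|\omega-\omega_V\|\le CD/\gamma.\tag{S10}
$$

**Step 5.** Because $D\le c\gamma$, the point $(\beta_V,\omega_V,\lambda,d)$ is feasible in (5). By (S10), $\|f-f_{\beta_V,\omega_V,w,d}\|_{L^2}\le C\|w\|D/\gamma\le CD$. By (S7) and (S8), the objective at this point is at most $CD$. The same bound holds at the computed minimizer, since $n^{-1/2}\le D$. The triangle inequality and Lemma S4 give
$$
\|\hat\beta-\beta_V\|+\|\hat\omega-\omega_V\|\le CD/\gamma .
$$
With (S5) and (S10), this proves the theorem under A1–A5.

### S.4.5 Removing Assumption A5

Steps 1–3 and the bounds (S5)–(S8) do not use A5. Omit Step 4, and replace (5) by its supremum over all orthonormal frames of at most five vectors that are jointly supported on at most $3k$ coordinates. Minimize this supremum over $(\beta',\omega')$ with joint support of size at most $k$ and norms in $[1/B,B]$, and over $(\lambda,d)$ as before.

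The sets $\{x_V\le\zeta\}$ are intersections of at most five halfspaces with $3k$-sparse normals. On $N\ge k$ points they cut out at most $(ep/k)^{Ck}(eN/k)^{Ck}$ subsets, so their VC dimension is at most $Ck\log(ep/k)$. For indicators of a class of VC dimension $m$, multiplied by a fixed bounded function, the uniform sampling error has second moment at most $Cm/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Include this error in $D$.

By (S7) and (S8), the objective at the truth is at most $CD$, and hence so is the objective at the minimizer. Apply Lemma S4 to a frame spanning $\hat\eta,\beta,\omega,\hat\beta,\hat\omega$. This gives $\|\hat\beta-\beta\|+\|\hat\omega-\omega\|\le CD/\gamma$. ∎

## S.5 Proof of Theorem 3

There are $M\ge2$ unit vectors $v_1,\dots,v_M$, each supported on at most $k-1$ of the coordinates $2,\dots,p$, with pairwise distances at least $1/2$ and $\log M\ge ck\log(ep/k)$. For $k-1\le(p-1)/8$ this is the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). Otherwise a packing of the unit sphere of $\mathbb R^{k-1}$ suffices.

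Let $\theta_0$ have $\beta=\omega=\eta=(1,0,\dots,0)^\top$. For $r\le1/4$, obtain $\theta_j$ by adding $rv_j$ to the block of interest. Take $\xi\sim N(0,1)$, let $P_j$ be the clean laws, and let $H$ be the law of $(x,y)$ under $P_0$. Use scheme $XY$ at rate $1-\gamma$ with outlier law $H$. These models satisfy A1–A5, and the observed laws are
$$
Q_j=\gamma P_j+(1-\gamma)\,H\otimes\mathrm{Ber}(1/2).
$$
Since $H\otimes\mathrm{Ber}(1/2)\ge P_0/2$, we have $Q_0\ge P_0/2$. Therefore
$$
\mathrm{KL}(Q_j,Q_0)\le\chi^2(Q_j,Q_0)\le2\gamma^2\chi^2(P_j,P_0).
$$
If $\beta$ or $\omega$ is perturbed,
$$
\chi^2(P_j,P_0)\le E\,e^{r^2(x^\top v_j)^2}-1=(1-2r^2)^{-1/2}-1\le2r^2 .
$$
If $\eta$ is perturbed,
$$
\chi^2(P_j,P_0)\le\frac{r^2}{16}E\big[(x^\top v_j)^2\,4\cosh^2(x_1/2)\big]\le2r^2 .
$$
Choose $r^2=\min\{1/16,\log M/(64n\gamma^2)\}$, so that $\mathrm{KL}(Q_j^{\otimes n},Q_0^{\otimes n})\le(\log M)/16$.

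Theorem 2.5 of Tsybakov (2009) applies to $M+1\ge3$ parameters that are pairwise $2t$ apart and satisfy this divergence bound. It shows that every estimator errs by at least $t$, with probability at least $1/4$, under one of them. Here $t=r/4$, so the maximal squared risk is at least $r^2/64$. ∎
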